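\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\title{Beyond Leontief: A Complexity Dichotomy for\\ Budget-Aggregation Games with Regular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budget-aggregation game, each agent decides how to spend her share of a public budget. \citet{BFGS} computed Nash equilibria efficiently for Leontief utilities and several other models, and asked how far this extends. We determine the boundary among increasing concave utility functions that are \emph{regular}, meaning that best responses are unique and mildly smooth (semi-algebraic or locally Lipschitz suffices). Such a function is \emph{normal} if extra money from the others never leaves a project with less once the agent has responded. We prove that \emph{every} regular utility function that is not normal, when combined with Leontief agents, makes it PPAD-hard to compute an equilibrium to inverse-polynomial accuracy, even with equal shares. This condition is tight: for normal utilities with efficiently computable expansion paths, recent fixed-point algorithms yield an $\varepsilon$-equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$.
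\end{abstract}

\section{Introduction}

A city that wants to involve its residents in spending decisions can hand each of them a share of the budget to divide among public projects. What a resident should do with her share depends on what the others do with theirs. The city would therefore like to recommend a division to everyone from which nobody wishes to deviate, that is, a \emph{Nash equilibrium (NE)}.

\citet{BFGS} formalized this setting as the \emph{budget-aggregation game}. They gave polynomial-time algorithms for linear, Leontief and $\ell_1$ preferences, and for two classes of binary symmetric separable preferences. Their first open question is whether these models belong to a larger class in which equilibria remain easy to compute.

The question matters because residents' preferences often lie just outside these models. Consider a resident who wants to balance spending on sports and on libraries, and who regards a stadium as a poor substitute for a swimming pool. If others give more to the stadium, she moves some of her money from the pool to the library. The total budget has grown, but the pool ends up with less. We say that the extra money \emph{backfires}. A utility function for which this never happens is \emph{normal}.

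We show that, under a regularity assumption, backfiring is exactly what makes equilibria hard to compute. It does not matter how weak the effect is, or how small the range of budgets in which it occurs.

\paragraph{Our contributions}
A \emph{type} is an increasing concave utility function of a fixed number of alternatives. An agent applies it to alternatives of her choice, in a monetary unit of her choice. A type is \emph{regular} if its best responses are unique and satisfy a weak smoothness condition (Section~\ref{sec:model}).

\begin{itemize}[itemsep=2pt,topsep=2pt]
\item Our main result concerns \emph{every regular type that is not normal}. It is PPAD-hard to compute a $c/n^2$-equilibrium of a game with $n$ agents, each of whom has this type or Leontief utilities. Here $c>0$ depends on the type. Hardness holds with equal shares and with a bounded number of agents interested in each alternative (Sections~\ref{sec:hard} and~\ref{sec:dichotomy}).

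\item For \emph{normal utilities}, an agent behaves like a Leontief agent whose ray has been replaced by a monotone path. If these paths can be evaluated efficiently, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. This covers all concave models of \citet{BFGS}, in any mixture and with any rational shares. This half is a short reduction to a theorem of \citet{FanKim} (Section~\ref{sec:normal}).

\item Together, the two halves give a \emph{dichotomy} for finite sets of regular types that are added to those models. In particular, a homogeneous regular type either has the same best responses as a Leontief utility function or is PPAD-hard in combination with Leontief agents (Section~\ref{sec:dichotomy}).
\end{itemize}

We do not classify arbitrary types with several best responses. Section~\ref{sec:ties} shows what carries over to them and why a different criterion appears to be needed.

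\section{Related Work}

\subsection{Budget aggregation and public goods}

\citet{BGSS} introduced Leontief utilities in donor coordination and proved that the equilibrium distribution is unique. \citet{BFGS} showed how to compute it in polynomial time. For approval and $\ell_1$ preferences, equilibria have also been studied under the name \emph{decomposability} \citep{Brandl,Cembrano}. \citet{Cembrano} prove that maximizing welfare among decomposable outcomes is NP-hard. Our lower bound is for finding any equilibrium.

Normality is the classical assumption under which voluntary provision of a single public good has a unique equilibrium \citep{BBV}. Leontief preferences along a monotone path appear in fair division as \emph{generalized Leontief preferences} \citep{LiXue}.

\subsection{Hardness for families of utility functions}

Equilibria of concave games exist \citep{Rosen} and are PPAD-hard to compute in general \citep{PVZ}. Hardness is also known for splittable congestion games \citep{KlimmWarode} and for public goods on directed networks \citep{PapPeng,DoDinh}. For binary public goods on graphs, the complexity of deciding whether pure equilibria exist has been studied as a function of the best-response pattern \citep{PapPeng,GilboaNisan,Gilboa}.

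The closest result to ours is due to \citet{CPY}. They show that Arrow--Debreu markets are PPAD-hard when linear traders are combined with any ``non-monotone'' family of utilities, under a mild computability assumption. Their condition leaves a gap to weak gross substitutability, and they ask whether a dichotomy holds for markets. We follow their plan of working near a single point at which monotonicity fails, with simple agents keeping the system there. Our model and gadgets are different, and our condition has a matching algorithm. We reduce from the \textsc{Pure-Circuit} problem of \citet{DFHM}.

\subsection{Computing fixed points}

A map that preserves order and sums is nonexpansive in the $\ell_1$ norm \citep{CrandallTartar}. \citet{FanKim} and \citet{ChenDask} recently gave polynomial-time algorithms for approximate fixed points of $\ell_1$-nonexpansive maps. These results do the main work in our upper bound.

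\section{Model}\label{sec:model}

For a vector $v$, we write $\sigma(v)$ for the sum of its coordinates, $\|v\|$ for its $\ell_1$ norm, and $v^+$ for its positive part. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. The $x$-th unit vector is $\chi_x$.

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. Let $\Delta(A)$ be the set of distributions over $A$.

\begin{definition}[\citealp{BFGS}]
In a \emph{budget-aggregation game}, agent $i$ has a share $w_i>0$, where $\sum_i w_i=1$, and a utility function $u_i\colon\Delta(A)\to\R$. She chooses $\delta_i\in\R^A_{\ge0}$ with $\sigma(\delta_i)=w_i$ and receives $u_i(\delta)$, where $\delta=\sum_j\delta_j$. The game has \emph{equal shares} if all $w_i$ equal $1/n$.
\end{definition}

A profile is an \emph{$\varepsilon$-equilibrium} if every $\delta_i$ is within $\ell_1$ distance $\varepsilon$ of a best response to $\delta-\delta_i$. For $\varepsilon=0$, this is an NE. Our lower bound also holds when the error is measured in utility.

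\begin{definition}
A \emph{type} is a continuous, concave, nondecreasing function $u\colon\R^k_{\ge0}\to\R$ that strictly increases when all $k$ arguments strictly increase. Agent $i$ \emph{has type $u$} if
\[
u_i(\delta)=u(\lambda\delta_{x_1},\dots,\lambda\delta_{x_k})
\]
for some distinct $x_1,\dots,x_k\in A$ and some rational $\lambda>0$. We say that she \emph{values} $x_1,\dots,x_k$.
\end{definition}

A best response of such an agent spends nothing on alternatives that she does not value. A \emph{Leontief agent} has utility $\min_{x:\,v_x>0}\delta_x/v_x$ for a nonzero vector $v\ge0$ of valuations, and she values the alternatives with $v_x>0$. She is \emph{single-minded} if there is only one of them.

From an agent's point of view, the others' spending is a \emph{floor} $e\in\R^k_{\ge0}$ to which she adds a budget $w>0$. Let
\[
P(e,w)=\{b\ge e:\ \sigma(b)=\sigma(e)+w\}
\]
be the set of outcomes that she can reach.

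\begin{definition}
A type $u$ is \emph{tie-free} if it has a unique maximizer $B(e,w)$ in $P(e,w)$ for all $e\ge0$ and $w>0$. It is \emph{regular} if, in addition, every map $B(\cdot,w)$ is differentiable almost everywhere and locally absolutely continuous on almost every axis-parallel line in the open orthant.
\end{definition}

For a tie-free type, $B$ is continuous by Berge's maximum theorem. If each $B(\cdot,w)$ is locally Lipschitz, the type is regular by Rademacher's theorem. Every tie-free semi-algebraic type is regular too. In that case $B(\cdot,w)$ is semi-algebraic, so it is differentiable outside a set of lower dimension, and along any line each of its coordinates consists of finitely many monotone $C^1$ pieces.

\section{Normal utilities}\label{sec:normal}

We first define normality in a form that allows for ties.

\begin{definition}
A type $u$ is \emph{normal} if there is a nondecreasing \emph{expansion path} $\psi\colon[0,\infty)\to\R^k_{\ge0}$ with $\sigma(\psi(t))=t$ and the following property. For all $e\ge0$ and $t\ge0$ with $w:=\|(\psi(t)-e)^+\|>0$, the point $e\vee\psi(t)$ maximizes $u$ in $P(e,w)$.
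\end{definition}

In words, $\psi(t)$ is an ideal way to spend a budget of $t$, and the agent tops up the floor to $\psi(t)$ for a $t$ that exhausts her money. Note that $\|\psi(t)-\psi(t')\|=|t-t'|$. For tie-free types, the definition agrees with the one in the introduction.

\begin{proposition}\label{prop:normal}
A tie-free type is normal if and only if $e\le e'$ implies $B(e,w)\le B(e',w)$ for every $w>0$.
\end{proposition}

\begin{proof}
$\Rightarrow$: Choose $t$ with $\|(\psi(t)-e)^+\|=w$. Since $\|(\psi(t)-e')^+\|\le w$, there is $t'\ge t$ with $\|(\psi(t')-e')^+\|=w$. Hence $B(e,w)=e\vee\psi(t)\le e'\vee\psi(t')=B(e',w)$.

$\Leftarrow$: Let $\psi(0)=0$ and $\psi(t)=B(0,t)$. A maximizer remains a maximizer in every smaller set that contains it, so
\begin{equation}\label{eq:restrict}
B\bigl(e,t-\sigma(e)\bigr)=\psi(t)\qquad\text{whenever } 0\le e\le\psi(t),\ e\ne\psi(t).
\end{equation}
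For $0<t<t'$, this gives $\psi(t')=B((1-t/t')\psi(t'),t)\ge B(0,t)=\psi(t)$. Thus $\psi$ is nondecreasing.

Now let $w=\|(\psi(t)-e)^+\|>0$. By \eqref{eq:restrict}, $B(e,w)\ge B(e\wedge\psi(t),w)=\psi(t)$. Therefore $B(e,w)\ge e\vee\psi(t)$. Both vectors have the same sum, so they are equal.
\end{proof}

Likewise, \emph{agent} $i$ is normal if there is a nondecreasing path $\psi_i\colon[0,1]\to\R^A_{\ge0}$ with $\sigma(\psi_i(t))=t$ such that every distribution of the form $e\vee\psi_i(t)$, with $e\ge0$, maximizes $u_i$ among the distributions $\delta\ge e$. An agent of a normal type is normal, with path $\psi(\lambda t)/\lambda$ on the alternatives that she values.

\begin{example}\label{ex:known}
The four concave models of \citet{BFGS} are normal, with paths $\psi_i(t)=tv/\sigma(v)$.
\begin{itemize}[noitemsep,topsep=2pt]
\item For linear utilities, $v=\chi_x$ for a most valued alternative $x$.
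\item For Leontief utilities, $v$ is the vector of valuations.
\item For binary symmetric separable utilities $\sum_{x\in A_i}g_i(\delta_x)$, with $g_i$ increasing and strictly concave, $v$ is the indicator vector of $A_i$.
\item For $\ell_1$ preferences $-\|\delta-p_i\|$, the vector $v$ is the peak $p_i\in\Delta(A)$.
\end{itemize}
Indeed, at $\delta=e\vee\psi_i(t)$ the agent pays only for alternatives with $\delta_x=\psi_{i,x}(t)$. In the four cases, these alternatives respectively have the highest value, attain the minimum, are the least funded in $A_i$, or do not exceed the peak. Each condition implies optimality.
\end{example}

We use the case $p=1$ of Theorem~1 of \citet{FanKim}.

\begin{lemma}[\citealp{FanKim}]\label{lem:fk}
Let $F\colon[0,1]^m\to[0,1]^m$ be $\ell_1$-nonexpansive and given by an oracle that evaluates it at dyadic points to any requested precision. A dyadic point $p$ with $\|F(p)-p\|\le\varepsilon$ can be found deterministically with a number of oracle calls and bit operations polynomial in $m$ and $\log(1/\varepsilon)$.
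\end{lemma}

A path is \emph{efficiently computable} if its value at a rational $t$ can be approximated within $2^{-j}$ in time polynomial in $j$ and the encoding lengths of $t$ and the game.

\begin{theorem}\label{thm:easy}
Suppose that the shares are rational and all agents are normal, with efficiently computable paths. Then an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. If the paths are piecewise linear and given by rational breakpoints, an exact NE can be computed in polynomial time.
\end{theorem}

\begin{proof}
Extend each path by $\psi_i(t)=t\psi_i(1)$ for $t>1$. For $e\in\R^A$, call $b$ a \emph{$w$-response} of $i$ to $e$ if $b=e\vee\psi_i(t)$ for some $t$ and $\sigma(b-e)=w$. If $b$ and $b'$ are $w$-responses of $i$ to $e$ and $e'$, then
\begin{equation}\label{eq:nonexp}
\|b-b'\|\le\|e-e'\|.
\end{equation}
This is the argument of \citet{CrandallTartar}. By symmetry, we may assume that the parameters satisfy $t\le t'$. Then $(b-b')^+\le(e-e')^+$ and $\sigma(b-b')=\sigma(e-e')$, and \eqref{eq:nonexp} follows from $\|v\|=2\sigma(v^+)-\sigma(v)$. In particular, every $e\ge0$ has a unique $w$-response $R_i(e,w)$. It can be approximated by bisection on $t$.

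Let $\tau$ be the largest power of two with $\tau\le\min(1,\varepsilon)/8$, and put
\[
F(p)=\sum_{i\in N}w_i\,R_i\bigl((1-\tau)p,\tau\bigr).
\]
This map sends $[0,1]^A$ to itself and is nonexpansive. By Lemma~\ref{lem:fk}, we find $p$ with $\|F(p)-p\|\le\tau^2$. Write
\[
b_i:=R_i((1-\tau)p,\tau)=((1-\tau)p)\vee\psi_i(t_i)=(1-\tau)p+\tau f_i,\qquad f_i\in\Delta(A),
\]
and set $\delta_i=w_if_i$. Since $F(p)-p=\tau(\delta-p)$, we have $\|\delta-p\|\le\tau$, and hence $\|b_i-\delta\|\le3\tau$.

We have $b_i\ge\psi_i(t_i)$, with equality on $\supp(\delta_i)$. So $b_i$ is a $w_i$-response to $b_i-\delta_i$, and \eqref{eq:nonexp} yields $\|R_i(\delta-\delta_i,w_i)-\delta\|\le6\tau$. By normality, the profile is a $6\tau$-equilibrium. We output a rational profile at total distance at most $\tau$ from it. As $e\mapsto R_i(e,w_i)-e$ is $2$-Lipschitz, this is an $8\tau$-equilibrium.

For piecewise linear paths, we compute $t_i$ and $f_i$ exactly. Consider the linear program whose variables are strategies $\delta'_i$ supported in $\supp(f_i)$, parameters $t'_i$ in the same linear piece as $t_i$, and $r\ge0$. It minimizes $r$ subject to
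\[
\delta'_x\ge\psi_{i,x}(t'_i)-r\quad(i\in N,\ x\in A),\qquad
\delta'_x\le\psi_{i,x}(t'_i)+r\quad(i\in N,\ x\in\supp(f_i)).
\]
Its value is at most $3\tau$. Its encoding length is polynomially bounded independently of $\tau$, so the value is zero once $\log(1/\tau)$ exceeds a suitable polynomial. A solution with $r=0$ is an NE.
\end{proof}

\section{Backfiring utilities}\label{sec:hard}

\begin{definition}
A tie-free type \emph{backfires} if there are $w>0$ and $e\in\R^k_{>0}$ such that $B(\cdot,w)$ is differentiable at $e$ and its Jacobian matrix at $e$ has a negative entry.
\end{definition}

\begin{example}\label{ex:backfire}
The following types are tie-free and backfire.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item The type $\sqrt{(b_1+2b_2)b_3}$ describes the resident from the introduction. Near $e=(1,1,1)$, with $w=3$, we have $B_2=(e_2+e_3+3)/2-e_1/4$.
\item The type $\min(b_1,b_2)+\frac23b_3$ weighs two complements against a third project. Near $e=(2,1,1)$, with $w=2$, we have $B=(e_1,\,e_1,\,2-e_1+e_2+e_3)$.
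\item The type $\min(4b_1+3b_2,\ b_1+2b_2+8)$ involves only two alternatives. Near $e=(1,1)$, with $w=2$, we have $B_1=(6-e_1-e_2)/2$.
\end{enumerate}
\end{example}

The rest of this section proves our main theorem.

\begin{theorem}\label{thm:hard}
Let $u$ be a tie-free type that backfires. There is a constant $c>0$ such that it is PPAD-hard to compute a $c/n^2$-equilibrium of a budget-aggregation game in which
\begin{itemize}[noitemsep,topsep=2pt]
\item all shares are equal,
\item every agent has type $u$ or is a Leontief agent who values at most two alternatives, and
\item every alternative is valued by at most $1/c$ agents.
\end{itemize}
It is also PPAD-hard to compute a profile of such a game in which no agent can gain more than $c/n^2$ in utility.
\end{theorem}

It helps to think of an electrical circuit. The deviation of an alternative's funding from a nominal value is a voltage, and money that is shifted between alternatives is a current. Leontief agents provide wires and resistors. An agent of type $u$ provides an active element, which is described by two numbers $\kappa$ and $\gamma$ (Section~\ref{sec:local}). We show that this element suffices to encode \textsc{Pure-Circuit} (Section~\ref{sec:networks}), and then build the circuit inside a game (Section~\ref{sec:games}).

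\subsection{The local response}\label{sec:local}

Fix $e$ and $w$ at which $u$ backfires, and let $M$ be the Jacobian matrix. Put
\[
q=B(e,w),\qquad f=(q-e)/w,\qquad S=\supp(f).
\]
All coordinates of $q$ are positive, and every column of $M$ sums to $1$. For $t\notin S$, the nonnegative function $e'\mapsto B_t(e',w)-e'_t$ vanishes at $e$. Its gradient there is zero, so row $t$ of $M$ is $\chi_t^{\top}$. We distinguish two cases.

\paragraph{Case I: a column $j\in S$ has a negative entry.}
The vector $d=M\chi_j$ is supported in $S$ and sums to $1$. Choose $x,y\in S$ with $d_x>0>d_y$, and let
\[
\kappa=\frac{q_xd_y}{q_yd_x}<0,\qquad\gamma=0 .
\]

\paragraph{Case II: otherwise, a column $z\notin S$ has a negative entry.}
Take any $j\in S$, and let $d=M\chi_j\ge0$ and $d'=M\chi_z-\chi_z$. Both vectors are supported in $S$, and $\sigma(d)=1$, $\sigma(d')=0$ and $d'\ne0$. Choose $x\in S$ with $d_x>0$. Since $d'$ is not a multiple of $d$, there is $y\in S\setminus\{x\}$ with $d'_y\ne d_yd'_x/d_x$. Let
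\[
\kappa=\frac{q_xd_y}{q_yd_x}\ge0,\qquad
\gamma=\frac{q_z}{q_y}\Bigl(d'_y-\frac{d_yd'_x}{d_x}\Bigr)\ne0 .
\]

The next lemma shows that an agent with a small budget responds in the same way. Moreover, the response and its error term depend on the floor within $S$ only through its sum. This will let large currents pass through $S$ while the voltages stay small.

\begin{lemma}\label{lem:local}
Let $L\to\infty$ and $H\to0$, where $H\in\R^k$. Put
$\tilde H=\bigl(\sum_{t\in S}H_t\bigr)\chi_j+\sum_{t\notin S}H_t\chi_t$. Then
\[
L\cdot B\Bigl(q+\frac{H-f}{L},\frac1L\Bigr)=Lq+M\tilde H+o(\|\tilde H\|).
\]
\end{lemma}

\begin{proof}
Let $P=P(e+\tilde H/L,w)$ and $P'=P(q+(H-f)/L,1/L)$. These sets prescribe the same sum, and the same floors outside $S$. For $t\in S$, the floor is $e_t+o(1)$ in $P$ and $q_t-(f_t+o(1))/L$ in $P'$. As $e_t<q_t$, we eventually have $P'\subseteq P$.

By differentiability, the maximizer in $P$ is $q+(M\tilde H+o(\|\tilde H\|))/L$. This is $q+o(1/L)$. Since $f_t>0$ on $S$, the maximizer eventually lies in $P'$, and then it is also the maximizer in $P'$.
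\end{proof}

\subsection{Linear networks}\label{sec:networks}

A \emph{network} has finitely many \emph{nodes} $a$, each with a constant \emph{bias} $\beta_a$ and a variable \emph{level} $V_a$. There is also a \emph{ground}, whose level is $0$. The network contains finitely many \emph{elements}. An element has a tail $a$, a head $a'$ and a conductance $g>0$, and it carries the flow $g\,\ell(V)$ from $a$ to $a'$. There are two kinds:
\[
\text{\emph{plain}: }\ \ell(V)=V_a-V_{a'},\qquad\qquad
\text{\emph{active}: }\ \ell(V)=\kappa V_a-V_{a'}+\gamma V_{a''}.
\]
We call $a''$ the \emph{control}. Each of $a,a',a''$ is a node or the ground. The control is the ground unless we say otherwise.

Let $I_a(V)$ be $\beta_a$ plus the net flow into $a$. For $\rho\ge0$, node $a$ is \emph{$\rho$-balanced} if
\[
|V_a|\le1+\rho,\qquad I_a(V)>\rho\ \Rightarrow\ V_a\ge1-\rho,\qquad I_a(V)<-\rho\ \Rightarrow\ V_a\le-1+\rho .
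\]

An element influences both of its ends. The next lemma builds a gadget that acts in one direction only, with either sign.

\begin{lemma}\label{lem:source}
Let $\xi>0$ and $\zeta\in\{-1,1\}$. There are $\rho>0$ and a finite set of elements on two given nodes $a\ne v$, the ground, and new internal nodes of bias $0$, with the following property. If $|V_a|,|V_v|\le1+\rho$ and the internal nodes are $\rho$-balanced, then these elements contribute $\zeta V_v$ to $I_a$ and $0$ to $I_v$, each up to an error of at most $\xi$.
\end{lemma}

We call this gadget a \emph{source} from $v$ to $a$.

\begin{proof}
It suffices to obtain error $\xi/2$ for $\rho=0$. Indeed, levels are bounded, and a limit of $\rho$-balanced levels with $\rho\to0$ is $0$-balanced. The claim for small $\rho>0$ then follows by compactness.

\emph{Case I.} A plain element from a node $h$ to the ground adds $-gV_h$ to $I_h$, and an active one adds $g|\kappa|V_h$. So we can add any multiple of $V_h$ to $I_h$. We call this an \emph{adjustment} at $h$.

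For $\zeta=1$, let $g=1/(1+|\kappa|)$. Take an active element of conductance $g$ and a plain element of conductance $g|\kappa|$, both from $a$ to $v$. Together they carry
\[
g(\kappa V_a-V_v)+g|\kappa|(V_a-V_v)=-V_v .
\]
After an adjustment at $v$, they contribute exactly $V_v$ to $I_a$ and $0$ to $I_v$.

For $\zeta=-1$, take an internal node $h$, an active element of conductance $g=\xi/2$ from $v$ to $h$, and the source just constructed from $h$ to $a$. After adjustments at $v$ and $h$, the contribution to $I_v$ is $gV_h$, and $I_h=g\kappa(V_v+V_h)$. If $V_h>-V_v$, then $I_h<0$ and thus $V_h=-1$, which contradicts $|V_v|\le1$. The case $V_h<-V_v$ is symmetric. Hence the contribution to $I_a$ is $V_h=-V_v$, and the contribution to $I_v$ has absolute value at most $\xi/2$.

\emph{Case II.} Take a path $h_0,h_1,\dots,h_K$ from the ground $h_0$ to $h_K=a$ through internal nodes. Join $h_{i-1}$ and $h_i$ by two active elements of conductance $1/|\gamma|$, one in each direction. One of the two has control $v$. We choose it so that the net flow from $h_{i-1}$ to $h_i$ is
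\[
g(V_{h_{i-1}}-V_{h_i})+\zeta V_v,\qquad\text{where } g=(1+\kappa)/|\gamma|>0 .
\]
For $0<i<K$, this gives $I_{h_i}=g(V_{h_{i-1}}-2V_{h_i}+V_{h_{i+1}})$. If this were positive, then $V_{h_i}=1$, which would make it nonpositive. Similarly, it is not negative. Hence $V_{h_i}=iV_a/K$ for all $i$. The gadget contributes $\zeta V_v-gV_a/K$ to $I_a$ and nothing to $I_v$. Choose $K\ge2g/\xi$.
\end{proof}

An instance of \textsc{Pure-Circuit} consists of variables and gates. Each gate involves three distinct variables, and each variable is an output of exactly one gate. A solution gives each variable a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}[noitemsep,topsep=2pt]
\item A \textsc{Nor} gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A \textsc{Purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
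\end{itemize}

\begin{lemma}[\citealp{DFHM}]\label{lem:pc}
Finding a solution of \textsc{Pure-Circuit} is PPAD-complete.
\end{lemma}

We may assume that each variable is an input of at most one gate. To achieve this, distribute it through a tree of \textsc{Purify} gates. Values in $\{0,1\}$ pass through the tree unchanged, so a solution of the new instance restricts to a solution of the old one.

A family of networks is \emph{bounded} if every node occurs in a bounded number of elements, and all conductances and biases come from a fixed finite set.

\begin{lemma}\label{lem:circuit}
There are $\rho>0$ and a polynomial-time map from instances of \textsc{Pure-Circuit} to a bounded family of networks such that any levels at which all nodes are $\rho$-balanced yield a solution of the instance.
\end{lemma}

\begin{proof}
Create a node $a$ for every variable, and define an affine function $F_a$ as follows. For the output of a \textsc{Nor} gate with inputs $v,v'$, let $F_a=-V_v-V_{v'}-1$. For the outputs $a,a'$ of a \textsc{Purify} gate with input $v$, let $F_a=2V_v+1$ and $F_{a'}=2V_v-1$.

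Implement each $F_a$ by a bias and two sources from Lemma~\ref{lem:source} with $\xi=1/20$. Let $\rho\le0.1$ be small enough for both signs. A variable takes part in at most six sources, so $|I_a-F_a|\le0.3$.

Give $a$ the value $1$ if $V_a\ge0.9$, the value $0$ if $V_a\le-0.9$, and the value $\bot$ otherwise. By balance, $F_a\ge0.8$ forces the value $1$, and $F_a\le-0.8$ forces the value $0$. Recall that all levels lie in $[-1.1,1.1]$.

At a \textsc{Nor} gate, two inputs $0$ give $F_a\ge0.8$, and an input $1$ gives $F_a\le-0.9+1.1-1=-0.8$. At a \textsc{Purify} gate, $F_a-F_{a'}=2$, so one of the two has absolute value at least $1$. An input $1$ makes both at least $0.8$, and an input $0$ makes both at most $-0.8$.
\end{proof}

\subsection{From networks to games}\label{sec:games}

We multiply all amounts by $n$, so that every agent holds one unit of money. The \emph{load} of alternative $a$ is $b_a=n\delta_a$.

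The currents must be much smaller than the budget of an agent of type $u$. We cannot achieve this by representing her by many clones, because the cloning lemma of \citet{BFGS} does not extend to all concave utilities. In Example~\ref{ex:backfire}(b), two clones who fund alternatives $1$ and $2$ respectively are in equilibrium, although they would jointly prefer alternative $3$. Instead, we create small currents by letting two Leontief agents share a cheap alternative.

\paragraph{The construction.}
Fix a bounded family of networks and integers $J$ and $L$, where $L$ is large. Some alternatives of the game are called \emph{main}. A main alternative $a$ has a \emph{nominal load} $\nu_a$. Its \emph{deviation} and its \emph{level} are
\[
D_a=b_a-\nu_a,\qquad V_a=L^3D_a/\nu_a .
\]
Every node becomes a main alternative with $\nu_a=L$. Each time a link is attached to the ground below, we attach it to a new main alternative with $\nu_a=L^3$, called a \emph{ground alternative}. We use two gadgets.

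\begin{itemize}[itemsep=2pt,topsep=2pt]
\item A \emph{link} from $a$ to $a'$, with capacity $\tau>0$ and offset $\theta$, consists of a new alternative $\omega$ and two Leontief agents. With $\mu=2\tau/L$, their utilities are
\[
\min\Bigl(\frac{b_a}{\nu_a},\frac{b_\omega}{\mu}\Bigr)\qquad\text{and}\qquad
\min\Bigl(\frac{b_{a'}}{\nu_{a'}(1+\theta L^{-3})},\frac{b_\omega}{\mu}\Bigr).
\]
The link's \emph{nominal contribution} to each of $a$ and $a'$ is $1-\tau/L$.

\item A \emph{module} from $a$ to $a'$, with control $a''$, capacity $\tau$ and offset $\theta$, has $k$ new main alternatives $t=1,\dots,k$. They are called \emph{terminals} and have $\nu_t=Lq_t$. One agent, the \emph{owner}, has utility $u(b_1/L,\dots,b_k/L)$. Her nominal contribution to terminal $t$ is $f_t$. The module has the following links:
\begin{enumerate}[noitemsep,topsep=2pt]
\item from $a$ to terminal $x$, with capacity $2\tau$ and offset $0$;
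\item from terminal $y$ to $a'$, with capacity $\tau$ and offset $\theta$;
\item in Case II only, from $a''$ to terminal $z$, with capacity $\tau$ and offset $0$.
\end{enumerate}
\end{itemize}

Let $\Lambda=3+|\kappa|+|\gamma|$. The game is assembled in three steps.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Replace each plain element by $J$ links and each active element by $J$ modules, with the same tail, head and control. If the element has conductance $g$, these gadgets have capacity $g\Lambda/J$. Their offsets $\theta_1,\dots,\theta_J$ are the midpoints of the $J$ equal subintervals of $[-\Lambda,\Lambda]$.

\item For each node $a$, add two links from $a$ to the ground, with offsets $1$ and $-1$. We call them \emph{clamps}. Each has capacity $T_a$, defined as $1+|\beta_a|$ plus the total capacity of the other links at $a$.

\item Put $\beta_a=0$ for main alternatives that are not nodes. For each main alternative $a$, let $\nu'_a$ be $\nu_a+\beta_a/L$ minus all nominal contributions to $a$. This is positive for large $L$. Add $\lfloor\nu'_a\rfloor$ single-minded agents who value $a$. Also add a new alternative $\omega$ and a \emph{filler} agent with utility $\min(b_a/\nu_a,b_\omega/\mu)$, where $\mu=\lfloor\nu'_a\rfloor+1-\nu'_a\in(0,1]$.
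\end{enumerate}

\paragraph{The analysis.}
Money that an agent spends on alternatives she does not value is \emph{stray}. Let $\eta=L^{-6}$. A profile is \emph{accurate} if the total amount of stray money is at most $\eta$ and every strategy is within distance $\eta$ of a best response.

In the following, $J$ is fixed and $L\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the networks of the family, the accurate profiles, and the gadgets of the game.

Apart from single-minded agents, only $O(1)$ agents value a given main alternative $a$. Therefore
\begin{equation}\label{eq:apriori}
D_a=O(1)\qquad\text{and}\qquad b_a/\nu_a=1+O(1/L).
\end{equation}

Consider an agent with utility $\min(b_a/\alpha,b_\omega/\mu)$, where $\mu\le\alpha$. Her best response pays only for alternatives that attain the minimum afterwards. In an accurate profile, it follows that
\begin{align}
\text{if she pays more than $\eta$ to $\omega$, then }\ & b_\omega\le\mu b_a/\alpha+\eta,\label{eq:L1}\\
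\text{if she pays more than $\eta$ to $a$, then }\ & b_\omega\ge\mu b_a/\alpha-\eta.\label{eq:L2}
\end{align}

We say that a quantity $\phi$ \emph{follows} a quantity $\ell$ \emph{with capacity $\tau$} if $|\phi|\le\tau+o(1)$ and, for every fixed $\xi>0$,
\[
\phi=\tau\sgn(\ell)+o(1)\qquad\text{whenever }|\ell|\ge\xi .
\]
This property is unaffected by changing $\phi$ or $\ell$ by $o(1)$.

\begin{lemma}\label{lem:link}
Every link from $a$ to $a'$, with capacity $\tau$ and offset $\theta$, has a \emph{flow} $\phi$ that follows $V_a-V_{a'}+\theta$ with capacity $\tau$. The link's contributions to $a$ and $a'$ differ from the nominal ones by $(-\phi+o(1))/L$ and $(\phi+o(1))/L$, respectively.
\end{lemma}

\begin{proof}
Let $r=b_a/\nu_a$ and $r'=b_{a'}/(\nu_{a'}(1+\theta L^{-3}))$. Both are $1+O(1/L)$ by \eqref{eq:apriori}. Let $\pi$ and $\pi'$ be the payments of the two agents to $\omega$.

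By \eqref{eq:L1}, both payments are $O(1/L)$. So both agents pay more than $\eta$ to their main alternatives, and \eqref{eq:L2} gives $b_\omega\ge\mu\max(r,r')-\eta$. As $\pi+\pi'\ge b_\omega-\eta$, one of the payments exceeds $\eta$, and \eqref{eq:L1} gives $b_\omega\le\mu\max(r,r')+\eta$. Thus $\pi+\pi'=(2\tau+o(1))/L$.

Define $\phi$ by $\pi=(\tau+\phi)/L$. Then $\pi'=(\tau-\phi+o(1))/L$. This proves the claim about the contributions, and it gives $|\phi|\le\tau+o(1)$.

If $\mu(r-r')>2\eta$, then $b_\omega>\mu r'+\eta$. Hence $\pi'\le\eta$ by \eqref{eq:L1}, and $\phi=\tau+o(1)$. Symmetrically, $\mu(r'-r)>2\eta$ implies $\phi=-\tau+o(1)$. Finally,
\[
r-r'=\frac{V_a-V_{a'}+\theta r}{L^3+\theta}=\frac{V_a-V_{a'}+\theta+O(1/L)}{L^3+\theta},
\]
whereas $2\eta/\mu=O(L^{-5})$.
\end{proof}

For a main alternative $a$, let $\Phi_a$ be the net flow of all links into $a$. If $a$ is not a terminal, put $H_a=D_a$. For a terminal $t$, define $H_t$ so that the agents other than the owner pay $Lq_t-f_t+H_t$ to $t$.

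\begin{lemma}\label{lem:loads}
Every main alternative $a$ satisfies
\begin{equation}\label{eq:H}
H_a=\frac{\beta_a+\Phi_a}{L}+E_a+O\Bigl(\frac{|D_a|}{L}+\eta\Bigr),
\end{equation}
where $E_a=o(1/L)$, and $E_a=0$ if there is no link at $a$. Every ground alternative has level $o(1)$. Every node $a$ satisfies $|V_a|\le1+o(1)$ and $\beta_a+\Phi_a=o(1)$.
\end{lemma}

\begin{proof}
Let $r=b_a/\nu_a$, and let $\pi$ be the payment of the filler of $a$ to her alternative $\omega$. By \eqref{eq:L1}, $\pi\le\mu r+\eta$. If she pays more than $\eta$ to $a$, then $\pi\ge\mu r-2\eta$ by \eqref{eq:L2}. Otherwise $\pi\ge1-2\eta\ge\mu-2\eta$. In both cases, $\pi=\mu+O(|D_a|/L+\eta)$. So the agents of Step~3 pay $\nu'_a+O(|D_a|/L+\eta)$ to $a$. Together with Lemma~\ref{lem:link}, this gives \eqref{eq:H}.

Suppose that $a$ is not a terminal. Then \eqref{eq:apriori} and \eqref{eq:H} give $D_a=O(1/L)$. For a ground alternative, $V_a=D_a=o(1)$. For a node, $V_a=L^2D_a$, and \eqref{eq:H} becomes
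\begin{equation}\label{eq:node}
V_a/L=\beta_a+\Phi_a+o(1).
\end{equation}
Fix $\xi>0$. If $V_a\ge1+\xi$, then both clamps carry $T_a+o(1)$ out of $a$. For large $L$, the right-hand side of \eqref{eq:node} is then negative, a contradiction. The case $V_a\le-1-\xi$ is symmetric. Hence $|V_a|\le1+o(1)$, and \eqref{eq:node} gives $\beta_a+\Phi_a=o(1)$.
\end{proof}

The next lemma is the only place where the owners' behavior enters. Terminals have no clamps, so we must first exclude equilibria in which their levels are large.

\begin{lemma}\label{lem:module}
Consider a module from $a$ to $a'$ with control $a''$, capacity $\tau$ and offset $\theta$. Let $\phi_1,\phi_2,\phi_3$ be the flows of its links, with $\phi_3=0$ in Case~I. Then $\phi_1=\phi_2+o(1)$ and $\phi_3=o(1)$. Moreover, $\phi_2$ follows $\kappa V_a-V_{a'}+\gamma V_{a''}+\theta$ with capacity $\tau$.
\end{lemma}

\begin{proof}
Let $D$ and $H$ be the vectors of the values $D_t$ and $H_t$ at the terminals. By \eqref{eq:apriori} and \eqref{eq:H}, $H=O(1/L)$. In the units of $u$, the owner faces the floor $q+(H-f)/L$ and has the budget $1/L$. So Lemma~\ref{lem:local} gives
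\begin{equation}\label{eq:D}
D=M\tilde H+o(\|\tilde H\|)+O(\eta).
\end{equation}
In particular, $D=O(1/L)$.

Put $s=\sum_{t\in S}H_t$ and $s'=H_z$. In Case~I, put $s'=0$ and omit everything below that involves $z$ or $d'$. By \eqref{eq:H},
\begin{equation}\label{eq:s}
Ls=\phi_1-\phi_2+o(1),\qquad Ls'=\phi_3+o(1).
\end{equation}
Let $Q=|s|+|s'|+L^{-2}$. A terminal $t\notin S\cup\{z\}$ has no link, so $H_t=O(\|D\|/L+\eta)$. Substituting this into \eqref{eq:D} first gives $\|D\|=O(Q)$, and then
\begin{equation}\label{eq:D2}
D=s\,d+s'(d'+\chi_z)+o(Q).
\end{equation}
Recall that $V_t=L^2D_t/q_t$ for each terminal $t$. By Lemma~\ref{lem:loads}, $V_a$ and $V_{a''}$ are bounded.

We claim that $Q=O(L^{-2})$. Otherwise, there is a sequence of games, profiles and modules, with $L\to\infty$, along which $L^2Q\to\infty$ and $(s,s')/Q$ converges to some $(\bar s,\bar s')\ne(0,0)$.
\begin{itemize}[itemsep=2pt,topsep=2pt]
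\item Suppose that $\bar s'\ne0$. By \eqref{eq:D2}, $V_z$ diverges with the sign of $\bar s'$. So $\phi_3\to-\tau\sgn(\bar s')$ by Lemma~\ref{lem:link}. By \eqref{eq:s}, $s'$ eventually has the opposite sign to $\bar s'$, a contradiction.
\item Suppose that $\bar s'=0$. Then $\bar s\ne0$, and $V_x$ diverges with the sign of $\bar s$ because $d_x>0$. So $\phi_1\to-2\tau\sgn(\bar s)$, whereas $|\phi_2|\le\tau+o(1)$. By \eqref{eq:s}, $s$ eventually has the opposite sign to $\bar s$, a contradiction.
\end{itemize}
This proves the claim.

Now \eqref{eq:s} gives $\phi_1=\phi_2+o(1)$ and $\phi_3=o(1)$. The flows of the first and third links are thus bounded away from their capacities. By Lemma~\ref{lem:link}, $V_x=V_a+o(1)$ and $V_z=V_{a''}+o(1)$. Eliminating $s$ and $s'$ from coordinates $x,y,z$ of \eqref{eq:D2} gives
\[
D_y=\frac{d_y}{d_x}D_x+\Bigl(d'_y-\frac{d_yd'_x}{d_x}\Bigr)D_z+o(L^{-2}).
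\]
Hence $V_y=\kappa V_a+\gamma V_{a''}+o(1)$. Since $\phi_2$ follows $V_y-V_{a'}+\theta$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:simulation}
For every bounded family of networks and every $\rho>0$, there are $J$ and $L$ such that the levels of any accurate profile make all nodes $\rho$-balanced.
\end{lemma}

\begin{proof}
Consider an element with conductance $g$ and form $\ell=\ell(V)$. By Lemmas~\ref{lem:link}--\ref{lem:module}, its $i$-th gadget carries a flow from the tail to the head that follows $\ell+\theta_i$ with capacity $g\Lambda/J$. The gadget draws a flow of $o(1)$ from the control. For large $L$, we have $|\ell|\le\Lambda$, and so
\[
g\ell=\frac g2\int_{-\Lambda}^{\Lambda}\sgn(\ell+\theta)\,d\theta .
\]
If $|\ell+\theta_i|\ge\Lambda/J$, the flow of the $i$-th gadget equals the contribution of the $i$-th subinterval to this expression, up to $o(1)$. This covers all indices $i$ but at most one. So the total flow of the $J$ gadgets is within $2g\Lambda/J+o(1)$ of $g\ell$.

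Let $C_a$ be the total flow of the two clamps out of node $a$. Since $\beta_a+\Phi_a=o(1)$, we obtain
\[
|I_a(V)-C_a|\le C/J+o(1),
\]
where the constant $C$ depends only on the family.

If $V_a<1-\rho$, the clamp with offset $-1$ carries $-T_a+o(1)$, and the other clamp carries at most $T_a+o(1)$. Hence $C_a\le o(1)$. Symmetrically, $V_a>-1+\rho$ implies $C_a\ge-o(1)$. We also know that $|V_a|\le1+o(1)$. It remains to choose $J\ge2C/\rho$, and then $L$ sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:simulation} to the family and the constant $\rho$ of Lemma~\ref{lem:circuit}. From now on, $J$, $L$ and $\eta$ are constants that depend only on $u$. The numbers of agents and alternatives are linear in the size of the circuit, and each alternative is valued by a bounded number of agents. Every owner has type $u$ with $\lambda=n/L$. All other agents are Leontief agents who value at most two alternatives. We write their utilities as $\min(\delta_a/\alpha,\delta_\omega/\mu)$ or $\delta_a$, which only divides the utilities used above by $n$. Any accurate profile yields a solution of the circuit.

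\emph{Rational valuations.} Only finitely many pairs $(\alpha,\mu)$ occur, but they may be irrational. If the others pay $e_a$ and $e_\omega$, the best response of such an agent pays
\[
\min\Bigl(1,\Bigl(\frac{\mu}{\alpha+\mu}(e_a+e_\omega+1)-e_\omega\Bigr)^{+}\Bigr)
\]
to $\omega$. When the stray money is at most $1$, all loads are bounded by a constant. We can therefore replace the pairs by fixed rational ones so that, in all such profiles, best responses move by at most $\eta/2$. The reduction has these finitely many constants built in and runs in polynomial time.

It remains to show that, for small $c$, both solution concepts for the rounded game imply the following: the stray money is at most $\eta$, and each strategy is within $\eta/2$ of a best response.

\emph{Error in distance.} In a $c/n^2$-equilibrium, each strategy is within $c/n$ of a best response in our rescaled units. So the stray money is at most $c$, and $c\le\eta/2$ suffices.

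\emph{Error in utility.} Suppose that no agent can gain more than $c/n^2$. For the rescaled utilities, no agent can gain more than $c/n$. Let $X$ be the total stray money. Call an owner \emph{flooded} if her terminals together receive more than two units of it. Different owners have disjoint terminals, so at most $X/2$ owners are flooded.

Any other agent who has $s$ units of stray money gains at least $c_0s$ by spreading them evenly over the alternatives that she values, where $c_0>0$ is a constant. This is immediate for Leontief agents. For an owner, concavity gives
\[
u\Bigl(\frac{b+s\mathbf 1/k}{L}\Bigr)-u\Bigl(\frac bL\Bigr)\ \ge\ s\Bigl[u\Bigl(\frac{b+\mathbf 1/k}{L}\Bigr)-u\Bigl(\frac bL\Bigr)\Bigr].
\]
The bracket is positive and continuous in $b$, and the loads $b$ of her terminals lie in a fixed compact set. It follows that $X\le c/c_0+X/2$. Hence $X\le\eta$ for small $c$.

All loads are now bounded. Only finitely many utility functions occur, and each has unique best responses. By compactness, a strategy whose loss in utility is below a sufficiently small constant lies within $\eta/2$ of the best response. This again holds for small $c$, and Lemma~\ref{lem:pc} completes the proof.
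\end{proof}

\section{The dichotomy}\label{sec:dichotomy}

\subsection{Regular utilities}

For a finite set $\Gamma$ of types, a \emph{$\Gamma$-game} is a budget-aggregation game with rational shares in which every agent has a type from $\Gamma$ or belongs to one of the four models of Example~\ref{ex:known}, with rational parameters. We leave out the strictly convex model of \citet{BFGS}, since they show that mixing it with concave agents can destroy all equilibria.

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a finite set of regular types.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item If all types in $\Gamma$ are normal and their expansion paths are efficiently computable, then an $\varepsilon$-equilibrium of a $\Gamma$-game can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.
\item If some type in $\Gamma$ is not normal, then this type backfires. For some $c>0$, computing a $c/n^2$-equilibrium of a $\Gamma$-game is then PPAD-hard, even under the restrictions of Theorem~\ref{thm:hard}.
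\end{enumerate}
For tie-free types that are semi-algebraic over $\mathbb Q$, regularity and the computability assumption in (i) hold automatically.
\end{theorem}

\begin{proof}
Part (i) follows from Example~\ref{ex:known} and Theorem~\ref{thm:easy}.

For (ii), suppose that a regular type does not backfire, and fix $w>0$. All partial derivatives of $B(\cdot,w)$ are nonnegative almost everywhere in the open orthant. By Fubini's theorem and absolute continuity, $B(\cdot,w)$ is nondecreasing along almost every axis-parallel line. By continuity, it is nondecreasing along all such lines in the closed orthant. So the type is normal by Proposition~\ref{prop:normal}. Thus a regular type that is not normal backfires, and Theorem~\ref{thm:hard} applies.

Regularity of tie-free semi-algebraic types was shown in Section~\ref{sec:model}. The path of such a type, if it is normal, is $\psi(t)=B(0,t)$. By quantifier elimination, the relation $\psi_x(t)\ge r$ is a fixed Boolean combination of polynomial inequalities in $t$ and $r$ with rational coefficients. So $\psi$ can be evaluated by bisection on $r$.
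\end{proof}

For homogeneous regular types, nothing tractable lies beyond Leontief utilities, unless all of PPAD is solvable in polynomial time.

\begin{corollary}\label{cor:hom}
A regular type that is homogeneous of positive degree either has the same best responses as a Leontief utility function, or satisfies the conclusion of Theorem~\ref{thm:hard}.
\end{corollary}

\begin{proof}
By homogeneity, $B(0,t)=tB(0,1)$. If the type is normal, its path is therefore that of the Leontief function with valuations $B(0,1)$. Otherwise, apply Theorem~\ref{thm:dichotomy}(ii).
\end{proof}

\begin{example}
For rational $r,s\in(0,1)$, consider the nested CES type
\[
u(b)=(b_1^r+b_2^r)^{s/r}+b_3^s .
\]
It is strictly concave, semi-algebraic and homogeneous. If $r=s$, it is normal by Example~\ref{ex:known}.

Let $r\ne s$. Given the floor $(e_1,0,0)$ and the budget $1$, the agent funds both $2$ and $3$, since their marginal utilities at zero are infinite. The first-order condition is
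\[
(b_3/b_2)^{s-1}=\bigl(1+(b_1/b_2)^r\bigr)^{s/r-1}.
\]
As $e_1\to\infty$, we have $b_1/b_2\to\infty$, so $b_3/b_2$ is not constant. A Leontief agent keeps the alternatives that she funds in a constant ratio. By Corollary~\ref{cor:hom}, this type is PPAD-hard in combination with Leontief agents, however close $r$ is to $s$.
\end{example}

\subsection{Utilities with ties}\label{sec:ties}

Theorem~\ref{thm:easy} allows ties, but Theorem~\ref{thm:hard} does not. For a type with ties that is not normal, we can still show that every sufficiently small regular perturbation is hard.

\begin{corollary}
Let $u$ be any type that is not normal, and let $u^{(1)},u^{(2)},\dots$ be regular types that converge to $u$ uniformly on compact sets. Then all but finitely many of them satisfy the conclusion of Theorem~\ref{thm:hard}.
\end{corollary}

\begin{proof}
Otherwise, infinitely many of them are normal, by Theorem~\ref{thm:dichotomy}(ii). Their paths $\psi^{(i)}$ are $1$-Lipschitz and start at $0$. So a subsequence converges pointwise to a nondecreasing path $\psi$ with $\sigma(\psi(t))=t$.

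Fix $e\ge0$ and $t$ with $w=\|(\psi(t)-e)^+\|>0$, and define $w^{(i)}$ analogously. For every probability vector $f$, we have $u^{(i)}(e\vee\psi^{(i)}(t))\ge u^{(i)}(e+w^{(i)}f)$. In the limit, $u(e\vee\psi(t))\ge u(e+wf)$. So $u$ is normal, a contradiction.
\end{proof}

The unperturbed type may behave differently, as the following example indicates.

\begin{example}\label{ex:ties}
The type $u(b)=\min(b_1+b_2,b_3)$ is not normal. Any path would satisfy $\psi_1(2)+\psi_2(2)=\psi_3(2)=1$, say with $\psi_2(2)>0$. But then $(3,0,0)\vee\psi(2)$ wastes money on alternative $2$.

Nevertheless, if every agent has type $u$ or Leontief utilities, a convex program describes an NE. We use the standard decomposition of the Nash product rule \citep[see][]{Brandl,BGSS}. Let $\delta$ maximize $\sum_iw_i\log u_i(\delta)$. Each $u_i$ is a minimum of linear forms with disjoint supports. The optimality conditions give convex combinations $g_i$ of the forms attaining the minimum such that $\sum_iw_ig_{i,x}/u_i(\delta)=1$ whenever $\delta_x>0$. So the strategies $\delta_{i,x}=w_ig_{i,x}\delta_x/u_i(\delta)$ add up to $\delta$.

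To gain, agent $i$ would have to spend more on the support of every form that attains her minimum. All her money is already spent on these supports, so the profile is an NE.
\end{example}

\section{Conclusion}

Among regular types, normality decides whether a utility function can be added to the concave models of \citet{BFGS} without making equilibria PPAD-hard to compute. A normal agent is fully described, for strategic purposes, by how she would spend budgets of different sizes on her own. A city that elicits preferences in this form can compute recommendations efficiently. If it admits Leontief preferences together with even one regular type that cannot be described in this way, it faces a PPAD-hard problem.

Several questions remain. Example~\ref{ex:ties} suggests that types with ties have further tractable classes, and it would be interesting to classify them. We do not know whether the smoothness condition can be dropped for tie-free types. Finally, our reduction uses Leontief agents who value two alternatives, and it is open whether single-minded agents always suffice.

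\end{document}
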